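# Learning Local Functions From Their Composition With an Arbitrary Lexicon

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to learn a homomorphism $f$ and a subsequential function $g$ from positive examples of $g\circ f$. Hua and Jardine (2021) solved this problem in polynomial time and data when $g$ is a single input strictly 2-local rule and $f$ satisfies a witnessing condition. We remove the condition on $f$ and enlarge the class of $g$. It may consist of any fixed number of input or output strictly $k$-local rules, with $k$ unknown and both $k$ and the alphabet unbounded. Over a fixed alphabet it may be any subsequential function with a bounded number of states. Our learner decomposes every such composition, and it identifies $g$ on a maximal class of targets. Under a witnessing condition we also identify two classes of grammars with arbitrarily many rules. Finally, we prove that decomposition with an unrestricted number of rules is NP-hard, even for $k=2$ and witnessing lexicons.

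**Keywords:** subsequential functions, strictly local functions, decomposition of transducers, identification in polynomial time and data

## 1. Introduction

A child hears how words are pronounced, but observes neither the stored forms of their morphemes nor the processes that act on those forms. The stored forms can be modeled by a homomorphism $f$, the *lexicon*, and the processes by a subsequential function $g$. This paper asks when the two can be recovered from examples of $h=g\circ f$. The function $h$ itself is learnable (Oncina et al., 1993), so the difficulty lies in taking it apart.

The closest earlier result is Theorem 22 of Hua and Jardine (2021). There $g$ is a *simplex* input strictly 2-local (ISL$_2$) function, which rewrites one symbol after one other symbol. The lexicon must *surface-witness* $g$, which requires every symbol to begin and to end morphemes that are not opaque. Their learner finds $g$ and a lexicon $f'$ with $g\circ f'=h$, a goal they call *semi-strong* identification. They leave larger $k$ and the output strictly local (OSL) functions to future work.

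We prove three results.

1. **Arbitrary lexicons (Theorem 16).** For each fixed $r$, every composition of a homomorphism with at most $r$ ISL$_k$ rules, or at most $r$ OSL$_k$ rules, can be decomposed in polynomial time and data. The learner is not told $k$, and the degree of the polynomial depends on neither $k$ nor the alphabet. For a fixed alphabet, polynomial bounds also hold for all transducers with a bounded number of states, and for all ISL$_k$ and OSL$_k$ functions with $k$ fixed. The targets identified semi-strongly form a maximal class, which for ISL rules contains that of Hua and Jardine.
2. **Arbitrarily many rules (Theorem 19).** Under a witnessing condition, two classes with no bound on the number of rules are identified with polynomials of fixed degree. These are the ISL$_k$ grammars that we call *forest-like* and the length-preserving OSL$_k$ grammars.
3. **A limit (Theorem 20).** If "simplex" is dropped from the hypotheses of Hua and Jardine, decomposition is NP-hard. Unless NP = RP, it stays intractable when $g$ is uniquely determined.

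The first result has to avoid two exponential searches. The environment of a rule may never appear in the data, because rules may overwrite it, and there are $|\Sigma|^{k-1}$ possible environments. Also, without witnessing the states of $g$ need not correspond one-to-one to those of $h$, and there are exponentially many possible correspondences. We show that each environment can be spliced together from an earlier rule and a piece of the data, and that the correspondence can be computed before the lexicon is known.

The linguistic side of the decomposition approach is developed by Hua et al. (2021) and, with natural classes, by Chandlee and Jardine. We know of no guarantee for arbitrary lexicons in that work, although we have not been able to compare with its full text. Cotterell et al. (2015) and Belth (2023) give learners for underlying forms that are evaluated experimentally. Hardness is known for the different problems of recognition in segmental phonology (Ristad, 1990) and of factoring a homomorphism through a smaller alphabet (Néraud, 1990).

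Section 2 fixes notation. Section 3 defines the learning problem and the classes. Section 4 gives the algorithm and the theorems, and Section 5 discusses their scope. Proofs not given in the text are in the Appendix.

## 2. Preliminaries

### 2.1. Strings

We use an alphabet $P$ of *morphemes* and an alphabet $\Sigma$ of *symbols*. Both are known to the learner, and neither has constant size unless we say so. A *word* is a string over $P$. The empty string is $\lambda$, and a *factor* is a contiguous substring. We write $\mathtt{pref}_j(u)$ and $\mathtt{suff}_j(u)$ for the prefix and suffix of $u$ of length $j$, or for $u$ itself if $|u|<j$. We abbreviate longest common prefix as lcp.

### 2.2. Functions on strings

All target functions are total and send $\lambda$ to $\lambda$. A *lexicon* is any homomorphism $f:P^*\to\Sigma^*$, possibly erasing. We call $f(x)$ the *underlying form* of $x$ and $h(x)=g(f(x))$ its *surface form*.

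### 2.3. Subsequential Finite-State Transducers

A subsequential finite-state transducer (SFST) is a tuple $T=\langle Q,q_0,\delta,\omega,\iota\rangle$ with total transition, output and final output functions. Extending $\delta$ and $\omega$ to strings, put
$$T_q(u)=\omega^*(q,u)\,\iota(\delta^*(q,u)).$$
The machine computes $T_{q_0}$. It is *onward* if the lcp of the values of each $T_q$ is $\lambda$. It is *canonical* if it is onward, all its states are reachable, and distinct states have distinct functions $T_q$. These functions are then the *tail functions* of $T_{q_0}$.

A *sample* of $h$ is a finite set of pairs $(x,h(x))$, and its size is their total length. We use the following known results.

**Lemma 1** *(a) SFSTs can be composed, made canonical, and tested for equivalence in polynomial time (see Mohri, 1997; Choffrut, 2003).*

*(b) The algorithm OSTIA runs in polynomial time. Every subsequential $h$ has a sample $S_h$, polynomial in the size of its canonical SFST, such that OSTIA returns that SFST on every sample of $h$ containing $S_h$ (Oncina et al., 1993; see de la Higuera, 2010).*

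Throughout, $H=\langle Q_H,p_0,\delta_H,\omega_H,\iota_H\rangle$ is the canonical SFST of $h$.

## 3. Learning paradigm

A *target* is a pair $(f,G)$, where $f$ is a lexicon and $G$ describes a function $g:\Sigma^*\to\Sigma^*$ by means of an SFST. Its size is the size of $f$ plus that of the SFST.

**Definition 2 (Semi-strong identification)** *A learner* identifies *$(f,G)$ if $h=g\circ f$ has a* characteristic sample *$S$ such that, on every sample of $h$ containing $S$, the learner returns a pair $(f',G)$ with $g\circ f'=h$. A class of targets is* semi-strongly identifiable in polynomial time and data *if one polynomial-time learner identifies all its members, with characteristic samples polynomial in the size of the target.*

Hua and Jardine allow either component to be the one recovered exactly. We require it to be $G$, which is what their algorithm achieves.

**Remark 3** *No learner identifies two targets with the same composition and different second components. It would have to return both on the union of their characteristic samples.*

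In such paradigms a sample could be contrived to encode the answer (Goldman and Mathias, 1996). Ours are not of this kind. They consist of $S_h$ together with one example of each rule or output, or together with all words of length at most two.

### 3.1. Local grammars

#### 3.1.1. Definition

**Definition 4 ($k$-grammar)** *Let $k\ge2$. A* rule *is a triple $(e,\tau,w)$ with* environment *$e\in\Sigma^{k-1}$,* target symbol *$\tau\in\Sigma$ and* output *$w\in\Sigma^*$, where $w\ne\tau$. A* $k$-grammar *$R$ is a set of rules with at most one rule for each $(e,\tau)$. Put $R(e,\tau)=w$ for each rule, and $R(e,\sigma)=\sigma$ in all other cases, including when $|e|<k-1$.*

*The grammar reads a string from left to right and writes $R(e,\sigma)$ for each symbol $\sigma$. In* input mode, *$e$ is $\mathtt{suff}_{k-1}$ of the input preceding $\sigma$. In* output mode, *$e$ is $\mathtt{suff}_{k-1}$ of the output already written.*

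Rules may substitute, delete or insert. By convention the empty grammar has $k=2$. The simplex functions used by Hua and Jardine are the one-rule 2-grammars in input mode.

The SFST of a grammar is the string-matching automaton of Aho and Corasick (1975). Its states are $q_0=\lambda$ and the prefixes of environments. The current state is the longest suffix of the input so far (in output mode, of the output so far) that is a state. There are at most $1+|R|(k-1)$ states, all final outputs are empty, and a state that is not an environment copies every symbol. The function computed is ISL$_k$ in input mode and OSL$_k$ in output mode.

**Definition 5 (Hypothesis classes)** *For fixed $r\ge1$, the* rule classes *$\mathbb I_r$ and $\mathbb O_r$ consist of the grammars with at most $r$ rules, in input and output mode respectively. Here $k$ and $\Sigma$ are arbitrary.*

*For fixed $\Sigma$, and fixed $n$ or $k$, the* machine classes *are:*

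1. *all SFSTs with at most $n$ states;*
2. *all SFSTs with states $\Sigma^{\le k-1}$, initial state $\lambda$, and $\delta(q,\sigma)=\mathtt{suff}_{k-1}(q\sigma)$;*
3. *all SFSTs with states $\Sigma^{\le k-1}$, initial state $\lambda$, and $\delta(q,\sigma)=\mathtt{suff}_{k-1}(q\,\omega(q,\sigma))$.*

The last two classes contain machines for all ISL$_k$ and all OSL$_k$ target functions, respectively (Chandlee et al., 2014, 2015). In every machine class, $n$ denotes the bound on the number of states. All our results transfer to the right-to-left versions of the classes by reversing the strings in the sample.

#### 3.1.2. Properties of local grammars

In input mode, the surface form of a string in isolation determines its output in every context. For a state $q$, define
$$\Phi_q(vz)=T_q(v)\,z,\qquad\text{where } v=\mathtt{pref}_{k-1}(vz).$$

**Lemma 6** *Let $T$ be the SFST of an input-mode $k$-grammar, computing $g$. For all $u$ and $q$, we have $\mathtt{pref}_{k-1}(g(u))=\mathtt{pref}_{k-1}(u)$ and $T_q(u)=\Phi_q(g(u))$.*

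**Proof** If $|u|<k-1$ then $g(u)=u$, and both claims hold. Otherwise write $u=vu'$ with $|v|=k-1$. The state reached on $v$ does not depend on the starting state, so neither does the output $z$ then written on $u'$. From $q_0$ the string $v$ is copied. Hence $g(u)=vz$ and $T_q(u)=T_q(v)z$. ■

### 3.2. Conditions on the pair of functions

By Remark 3, a learner can identify only one $G$ for each $h$. We choose the simplest.

**Definition 7 (Least solution)** *A member $G$ of a class, computing $g$, is a* solution *for $h$ if $g\circ f=h$ for some lexicon $f$. Grammars are ordered first by $k$ and then by number of rules. Machines are ordered first by number of states and then by total length of outputs. Remaining ties are broken by the length-lexicographic order of descriptions. The* least solution *is the first solution in this order.*

A unique solution is of course least. For a simplex function, a single alternation is usually enough to make it least.

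**Lemma 8** *Let $R=\{(e,\tau,w)\}$ be an input-mode 2-grammar computing $g$, and suppose that $h=g\circ f$ is not a homomorphism. Then $R$ is the least solution in $\mathbb I_r$, except possibly when all of the following hold: $w$ ends in a symbol $b\ne\tau$, the environment $e$ is $\tau$ or $b$, and no $h(\rho)$ with $\rho\in P$ ends in $\tau$.*

*In particular, $R$ is the least solution whenever $f$ surface-witnesses $g$.*

**Example 1** Take the rule $(a,b,a)$ over $\{a,b,c\}$, which Hua and Jardine also use as an example, with the lexicon $f(1)=ab$, $f(2)=bca$. Then $h(1)=aa$, $h(12)=aabca$ and $h(22)=bcaaca$. The lexicon does not surface-witness $g$, since no morpheme begins or ends with $c$. By the proof of Lemma 8, the only other one-rule 2-grammar that could be a solution is $(b,b,a)$. Under that rule morpheme 2 would have underlying form $bca$ and could not trigger a change. So $(a,b,a)$ is the least solution.

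For witnessing lexicons, Hua and Jardine obtain a bijection between the tail functions of $g$ and those of $h$. The following notion replaces it for arbitrary lexicons. It is a variant of the morphisms used to minimize transducers (Choffrut, 2003).

**Definition 9 (Matching)** *A* matching *from $T$ to $H$ is a partial map $m:Q\to Q_H$ with $m(q_0)=p_0$ such that, for each $q\in\mathtt{dom}(m)$, there is a string $d_q$ with $\iota(q)=d_q\,\iota_H(m(q))$. A string $u\in\Sigma^*$* fits *a morpheme $\rho$ under $m$ if, for every $q\in\mathtt{dom}(m)$,*
$$T_q(u)=d_q\,H_{m(q)}(\rho)\qquad\text{and}\qquad m(\delta^*(q,u))=\delta_H(m(q),\rho).$$

The second equation includes the requirement that its left side be defined.

**Lemma 10** *Let $T$ compute $g$. Then $g\circ f=h$ if and only if there is a matching under which $f(\rho)$ fits $\rho$ for every $\rho\in P$.*

Once the matching is fixed, the underlying forms can therefore be chosen independently of each other. Lemmas 8 and 10 are proved in Appendix A.1.

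## 4. Algorithm

The learner first finds $H$. It then tests a polynomial number of candidates for $G$, trying to complete each with a lexicon.

**Algorithm 1** Decomposition with an arbitrary lexicon

**Data:** a sample $D$

1. Set $H:=\mathrm{OSTIA}(D)$.
2. Let $F$ be the set of factors of the outputs in $D$, including $\lambda$.
3. For each candidate $G$ built from $F$, in increasing order, and each trial matching $m$ for $G$:
   - search for a string $u_\rho$ that fits $\rho$ under $m$, for each $\rho\in P$;
   - if all the searches succeed, return $(\rho\mapsto u_\rho,\ G)$.
4. Return an arbitrary pair.

### 4.1. Learning the composed function

By Lemma 1, step 1 gives the canonical SFST of $h$ once $D\supseteq S_h$. On smaller samples OSTIA may return a machine that is not the canonical SFST of a total function. In that case the algorithm goes directly to step 4.

### 4.2. Decomposing the transducer

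**Candidates.** In a machine class, the candidates are the members whose outputs, including final outputs, all lie in $F$.

In a rule class, a candidate is built from the empty grammar by adding at most $r$ rules one at a time, keeping a $k$-grammar at each step. Each new rule has the form
$$(sz,\ \tau,\ w),\qquad z,w\in F,\quad \tau\in\Sigma,$$
where $s$ is empty or is a suffix of $e'\tau'$ for a rule $(e',\tau',w')$ added earlier. The part $s$ supplies material that the earlier rule may have overwritten.

**Trial matchings.** In a machine class we try all matchings, of which there are at most $(|Q_H|+1)^n$. For grammars this would be exponential in $k$, but one trial is enough.

**Lemma 11** *Given $H$ and a grammar in either mode, computing $g$, one can in polynomial time either correctly reject the grammar as not a solution, or compute a matching $m$ with the following property. For every lexicon $f$ with $g\circ f=h$, each $f(\rho)$ fits $\rho$ under $m$.*

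**Underlying forms.** The search for $u_\rho$ runs $T$ from all matched states at once.

**Lemma 12** *Let $L$ be the total size of $T$ and $H$. Given $m$ and $\rho$, one can find a string that fits $\rho$, or determine that there is none, in time*

- *(a) $L^{O(n)}$, if $T$ has $n$ states;*
- *(b) $L^{O(r)}$, if $T$ comes from a grammar with at most $r$ rules;*
- *(c) $L^{O(1)}$, if $T$ comes from an input-mode grammar, or from an output-mode grammar whose rule outputs all have length one.*

Both lemmas are proved in Appendix A.2.

**Example 2** In Example 1, $H$ has two states. Morpheme 1 always writes $aa$ and leads to $p_0$. Morpheme 2 leads to $p_1$, writing $bca$ from $p_0$ and $aca$ from $p_1$. For the candidate $(a,b,a)$, the matching is $m(\lambda)=p_0$, $m(a)=p_1$. Both $aa$ and $ab$ produce the output of morpheme 1, but only $ab$ leads to a state matched with $p_0$. The search therefore recovers $f(1)=ab$, although its $b$ never surfaces.

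### 4.3. Sufficient samples and complexity

**Definition 13 (Sufficient sample)** *Let $G$ be the least solution for $h$, computing $g$, and fix a lexicon $f$ with $g\circ f=h$. A sample $D$ of $h$ is* sufficient *if it contains $S_h$, and every rule of $G$ (for a machine, every nonempty transition output or final output) is used on $f(x)$ for some input $x$ of $D$.*

**Lemma 14** *For every target in a rule class or machine class, its composition has a sufficient sample of size polynomial in the size of that target.*

From now on let $N=|D|+|P|+|\Sigma|$.

**Lemma 15** *The candidates can be listed in time $N^{O(r)}$ for a rule class, and in time $N^{O(n|\Sigma|)}$ for a machine class. If $D$ is sufficient, the least solution is a candidate.*

The proofs are in Appendix A.3.

### 4.4. Correctness

We can now state the main theorem.

**Theorem 16** *Let $\mathbb G$ be a rule class or a machine class. Algorithm 1 runs in time $N^{O(r)}$ or $N^{O(n|\Sigma|)}$, respectively. For every $G\in\mathbb G$ and every homomorphism $f$, the composition $h=g\circ f$ has a sample of polynomial size with the following property. On every sample of $h$ containing it, the algorithm returns the least solution $G^*$, computing $g^*$, and a lexicon $f'$ with $g^*\circ f'=h$.*

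*Hence the class $\mathbb R$ of all targets $(f,G)$ in which $G$ is the least solution is semi-strongly identifiable in polynomial time and data. Moreover:*

1. *$\mathbb R$ represents every composition of a homomorphism with a member of $\mathbb G$, and contains every target whose composition has only one solution.*
2. *No learner, of any complexity, identifies a proper superset of $\mathbb R$ among the targets over $\mathbb G$.*
3. *For $\mathbb G=\mathbb I_r$, the class $\mathbb R$ properly contains the targets of Theorem 22 of Hua and Jardine (2021).*

**Proof** The time bounds follow from Lemmas 1, 11, 12 and 15, and the bound on the sample from Lemma 14. Any sample of $h$ that contains a sufficient sample is sufficient, and on it step 1 returns $H$. By Lemma 10, any pair returned in step 3 has composition $h$, so no candidate before $G^*$ is returned. By Lemma 15, $G^*$ is a candidate. By Lemmas 10 and 11, one of its trial matchings admits a fitting string for every morpheme, and by Lemma 12 such strings are found.

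Item 1 holds because every composition has a least solution. A target outside $\mathbb R$ has the same composition as a target in $\mathbb R$ and a different second component, so item 2 follows from Remark 3. Item 3 follows from Lemma 8 and Example 1. ■

In a machine class, permuting the underlying alphabet turns one solution into another. There the learner necessarily chooses among such renamings.

### 4.5. Arbitrarily many rules

The degree in Theorem 16 grows with the number of rules. With a witnessing condition, the search over candidates can sometimes be avoided. In this subsection the learner is given $k$ and the mode.

The *neutralization graph* of a grammar has vertex set $\Sigma$. For $a\ne b$, it has an edge $a\to b$ if some rule with target symbol $a$ has an output that is empty or ends in $b$.

**Definition 17** *An input-mode $k$-grammar is* forest-like *if its neutralization graph is acyclic with all in-degrees at most one and, when $k\ge3$, each environment leaves at least two symbols unchanged. An output-mode grammar is* length-preserving *if all its rule outputs have length one.*

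*A lexicon $f$* edge-witnesses *a $k$-grammar under the following conditions, where $\rho$ ranges over $P$.*

- *In input mode: every string in $\Sigma^{k-1}$ is a prefix of some $f(\rho)$, and for every $a\in\Sigma$ there is a $\rho$ such that $f(\rho)$ and $h(\rho)$ both end in $a$.*
- *In output mode: every symbol begins some $f(\rho)$, and every environment is a suffix of some $h(\rho)$.*

The rest of the lexicon is unrestricted. Every one-rule input-mode grammar over at least three symbols is forest-like, for every $k$.

**Lemma 18** *Let $R$ be a forest-like input-mode grammar or a length-preserving output-mode grammar, and let $f$ edge-witness $R$. Then $R$ can be computed in polynomial time from $k$ and the values of $h$ on $P^{\le2}$.*

The proof is in Appendix A.4.

**Theorem 19** *Each of the two classes of targets in Lemma 18 is semi-strongly identifiable in polynomial time and data. The degrees of the polynomials are independent of $k$, of $\Sigma$ and of the number of rules.*

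**Proof** Take as characteristic sample $S_h$ together with the values of $h$ on $P^{\le2}$. Compute $H$ by Lemma 1, $R$ by Lemma 18, the matching by Lemma 11, and the lexicon by Lemma 12(c). The composition is correct by Lemma 10. ■

The bound on in-degrees cannot be raised to two.

**Example 3** Let $R_1=\{(d,b,a),(d,c,a),(b,d,dd)\}$ and $R_2=R_1\cup\{(a,d,dd)\}$, in input mode. Both graphs have just the edges $b\to a$ and $c\to a$. Give six morphemes the underlying forms $b,c,d,ac,db,da$ for $R_1$, and $b,c,d,ac,da,dc$ for $R_2$. Both lexicons edge-witness their grammars.

In both cases the surface forms are $b,c,d,ac,da,da$. The first and fifth morphemes double a following $d$, the third turns a following $b$ or $c$ into $a$, and the others have no effect. The compositions are thus equal, and by Remark 3 no learner identifies both targets.

Allowing cycles creates a computational obstacle, even when there is no ambiguity.

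**Theorem 20** *Given an SFST for $h$, it is NP-hard to decide whether some input-mode 2-grammar is a solution for $h$.*

*Unless NP = RP, no polynomial-time algorithm finds such a solution even under the following promise. There is exactly one, its neutralization graph has all in-degrees at most one, and it yields $h$ with a lexicon of polynomial size that both surface-witnesses and edge-witnesses it.*

The proof is in Appendix A.5. The lower bound applies to every learner whose characteristic samples can be generated in polynomial time from an SFST for $h$. This includes the sample on $P^{\le2}$ used by Hua and Jardine, and the samples on $P^{\le c}$ for any constant $c$.

## 5. Discussion and conclusion

### 5.1. Empirical relevance

Natural lexicons have gaps at morpheme edges. English morphemes, for instance, do not begin with the velar nasal, so the English lexicon fails the original witnessing condition. Theorem 16 allows such gaps. It also allows null morphemes, and environments that span many morphemes or never surface. Its machine classes cover processes with two-sided contexts, and output mode covers iterative spreading.

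A process that acts on a natural class corresponds to many rules. Devoicing of obstruents after any voiceless sound is forest-like, because each voiceless obstruent has at most one voiced source. Theorem 19 learns such a process from an edge-witnessing lexicon, however large the class is. Assimilation to both values of a feature creates cycles of length two, and these are the only cycles used in the proof of Theorem 20.

### 5.2. Future work

Theorem 20 rules out a general decomposition algorithm that is polynomial in $r$ and the size of $H$ together, unless P = NP. It leaves open a running time of the form $c(r)N^{O(1)}$.

When $k$ is unbounded, our rules have one-sided environments of a common length, and Lemmas 6 and 15 depend on this. We cover mixed lengths and two-sided environments only through the machine classes. Whether they can be handled for unbounded $k$ is open, as is the case in which $f$ has several tail functions.

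## References

A. V. Aho and M. J. Corasick. Efficient string matching: an aid to bibliographic search. *Communications of the ACM*, 18:333–340, 1975.

C. Belth. *Towards an Algorithmic Account of Phonological Rules and Representations.* PhD thesis, University of Michigan, 2023.

J. Chandlee, R. Eyraud, and J. Heinz. Learning strictly local subsequential functions. *TACL*, 2:491–503, 2014.

J. Chandlee, R. Eyraud, and J. Heinz. Output strictly local functions. In *Proceedings of MoL 14*, pages 112–125, 2015.

J. Chandlee and A. Jardine. Using locality and natural classes to infer underlying representations and a phonological grammar. Publication details not verified.

C. Choffrut. Minimizing subsequential transducers: a survey. *Theoretical Computer Science*, 292:131–143, 2003.

R. Cotterell, N. Peng, and J. Eisner. Modeling word forms using latent underlying morphs and phonology. *TACL*, 3:433–447, 2015.

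C. de la Higuera. *Grammatical Inference: Learning Automata and Grammars.* Cambridge University Press, 2010.

S. A. Goldman and H. D. Mathias. Teaching a smarter learner. *Journal of Computer and System Sciences*, 52:255–267, 1996.

W. Hua and A. Jardine. Learning input strictly local functions from their composition. In *Proceedings of ICGI*, PMLR 153:47–65, 2021.

W. Hua, A. Jardine, and H. Dai. Learning underlying representations and input-strictly-local functions. In *Proceedings of the West Coast Conference on Formal Linguistics*, 2021.

M. Mohri. Finite-state transducers in language and speech processing. *Computational Linguistics*, 23:269–311, 1997.

J. Néraud. Elementariness of a finite set of words is co-NP-complete. *RAIRO Theoretical Informatics and Applications*, 24:459–470, 1990.

J. Oncina, P. García, and E. Vidal. Learning subsequential transducers for pattern recognition interpretation tasks. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 15:448–458, 1993.

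E. S. Ristad. Computational structure of generative phonology and its relation to language comprehension. In *Proceedings of ACL*, 1990.

L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47:85–93, 1986.

## Appendix

### A.1. Proofs from Section 3.2

**Proof of Lemma 8** Since $h$ is not a homomorphism, the empty grammar is not a solution. So if $R$ is not least, a different one-rule 2-grammar $\{(e',\tau',w')\}$ is a solution.

Choose a word $x_0$ and a morpheme $\rho_0$ with $h(x_0\rho_0)\ne h(x_0)h(\rho_0)$. In either solution, the rule must apply across this boundary. For $R$ this gives $h(\rho_0)=\tau z$ and $h(x_0\rho_0)=h(x_0)wz$ for some $z$. The other rule gives equations of the same form, so $\tau'=\tau$ and $w'=w$. Hence $e'\ne e$.

Call $x$ a *trigger* if $h(x\rho_0)\ne h(x)h(\rho_0)$. In either solution, the triggers are exactly the words whose underlying form ends in the environment. Symbols other than $\tau$ are always copied. So if an environment differs from $\tau$, it ends the surface form of every trigger. As $x_0$ is a trigger, $e$ and $e'$ cannot both differ from $\tau$. Thus $\{e,e'\}=\{\tau,b\}$ for some $b\ne\tau$, and the surface form of every trigger ends in $b$.

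Consider the solution with environment $\tau$. The underlying form of $x_0$ ends in a maximal run $\tau^j$ with $j\ge1$, which surfaces as $\tau w^{j-1}$. This string ends in $b$, so $w$ does. If some $h(\rho)$ ended in $\tau$, then the underlying form of $\rho$ would end in $\tau$. So $\rho$ would be a trigger, and $h(\rho)$ would end in $b$, a contradiction. This proves the first claim.

For a one-rule 2-grammar, a string $u$ is *opaque* when exactly one of $u$ and $g(u)$ ends in $e$. Surface-witnessing gives, for every symbol, a non-opaque $f(\rho)$ that begins with it and one that ends with it. A morpheme ending in $e$ followed by one beginning with $\tau$ shows that $h$ is not a homomorphism. Now take a non-opaque $u=f(\rho)$ ending in $\tau$. In the exceptional case $g(u)$ does not end in $\tau$, so the last symbol of $u$ is rewritten and $g(u)$ ends in $b$. Exactly one of $\tau$ and $b$ is $e$, so $u$ is opaque, a contradiction. ■

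**Proof of Lemma 10** Suppose $g\circ f=h$. For a word $x$, let $q=\delta^*(q_0,f(x))$ and $p=\delta_H^*(p_0,x)$. For all words $y$,
$$\omega^*(q_0,f(x))\,T_q(f(y))=\omega_H^*(p_0,x)\,H_p(y).$$
Let $d$ be the lcp of the strings $T_q(f(y))$. Since $H$ is onward, taking the lcp over $y$ on both sides gives $\omega^*(q_0,f(x))\,d=\omega_H^*(p_0,x)$. Therefore
$$T_q(f(y))=d\,H_p(y)\quad\text{for all }y.\tag{1}$$
The string $d$ depends only on $q$. By (1) so does $H_p$, and hence so does $p$, because $H$ is canonical. The pairs $(q,p)$ obtained from all words $x$ thus form a partial map $m$ with $m(q_0)=p_0$.

Taking $y=\lambda$ in (1) shows that $m$ is a matching with $d_q=d$. Taking $y=\rho$ gives the first equation of Definition 9. The pair obtained from $x\rho$ gives the second.

Conversely, suppose each $f(\rho)$ fits $\rho$ under $m$. We show by induction on $|y|$ that $T_q(f(y))=d_qH_{m(q)}(y)$ for all $q\in\mathtt{dom}(m)$. For $y=\lambda$ this is the definition of $d_q$.

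For the step, put $p=m(q)$, $q'=\delta^*(q,f(\rho))$ and $p'=\delta_H(p,\rho)=m(q')$. Cancelling $\iota_H(p')$ from the first equation of Definition 9 gives
$$\omega^*(q,f(\rho))\,d_{q'}=d_q\,\omega_H(p,\rho).$$
With the induction hypothesis, this yields
$$T_q(f(\rho y))=\omega^*(q,f(\rho))\,d_{q'}H_{p'}(y)=d_qH_p(\rho y).$$
Finally $d_{q_0}=\lambda$, because $\iota(q_0)=g(\lambda)=\lambda$. So $g\circ f=h$. ■

### A.2. Proofs from Section 4.2

**Proof of Lemma 11** Suppose $g\circ f=h$. The SFST $T$ of a grammar has empty final outputs, so $h(x)$ is a prefix of every $h(xy)$. Thus $\iota_H(p)$ is a prefix of every value of $H_p$, and it is empty because $H$ is onward. Every $d_q$ is therefore empty as well.

The constructions below use only $T$ and $H$. We show that they succeed whenever such an $f$ exists, so the grammar may be rejected if they do not produce a matching.

*Output mode.* The state $\delta^*(q_0,f(x))$ is the longest suffix of $h(x)$ that is a state of $T$. Start from $(q_0,p_0)$. On a morpheme $\rho$, move from $(q,p)$ to $(q',\delta_H(p,\rho))$, where $q'$ is the longest suffix of $q\,\omega_H(p,\rho)$ that is a state. The reachable pairs are exactly the pairs $(\delta^*(q_0,f(x)),\delta_H^*(p_0,x))$. They form the matching in the proof of Lemma 10, and a graph search finds them.

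*Input mode.* Each $\Phi_q$ has an SFST of polynomial size, which simulates $T$ from $q$ for $k-1$ steps and then copies. Define $m(q)=p$ when $\Phi_q\circ h=H_p$. There is at most one such $p$, and Lemma 1(a) finds it in polynomial time.

By Lemma 6, $\Phi_q\circ h=T_q\circ f$. So $m(q)=p$ exactly when $T_q\circ f=H_p$. In particular $m(q_0)=p_0$. If $m(q)=p$, then $T_q(f(\rho))=H_p(\rho)$. Cancelling this string from $T_q(f(\rho y))=H_p(\rho y)$ gives $T_{q'}\circ f=H_{p'}$, where $q'=\delta^*(q,f(\rho))$ and $p'=\delta_H(p,\rho)$. Hence $m(q')=p'$, and $f(\rho)$ fits $\rho$. ■

**Proof of Lemma 12** A *configuration* is a set of triples $(q,z,p)$. Such a triple says that from $q$ the machine must still write $z$ and finish in a state matched with $p$. The initial configuration is
$$\{(q,\ d_qH_{m(q)}(\rho),\ \delta_H(m(q),\rho)) : q\in\mathtt{dom}(m)\}.$$
A symbol $\sigma$ can be read if $\omega(q,\sigma)$ is a prefix of $z$ in every triple. Each triple then becomes $(\delta(q,\sigma),\ \omega(q,\sigma)^{-1}z,\ p)$. A configuration is *accepting* if every triple has $z=\iota(q)$ and $p=m(q)$. A string fits $\rho$ exactly when it leads to an accepting configuration.

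Two distinct triples with the same $q$ remain distinct and continue to share their state, so they can never both meet the accepting condition. We discard configurations containing such a pair and search the rest breadth-first. It remains to count them. Every $z$ is a suffix of one of the initial strings, so the number $M$ of possible triples is $L^{O(1)}$.

(a) A configuration has at most $n$ triples, so there are at most $(M+1)^n$ configurations.

(b) Call a configuration *free* if all its states $q$ are environments. There are at most $(M+1)^r$ free configurations. Any other configuration has a triple whose state copies every symbol. Only the first symbol of that triple's $z$ can be read, and reading it strictly decreases the total length of the strings $z$. This total is initially $L^{O(1)}$ and never increases. So every reachable configuration lies on a forced path of length $L^{O(1)}$, starting at the initial configuration or at a successor of a free one. There are at most $1+|\Sigma|(M+1)^r$ such paths.

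(c) In input mode, the triple that starts at $q_0$ copies for the first $k-1$ steps, so these steps are forced. After them all the states coincide, and a surviving configuration is a single triple. At most $k+M$ configurations are reached.

In the length-preserving output mode, after $t$ steps each triple has lost exactly the first $t$ symbols of its $z$. These symbols and its starting state determine its current state. So there is at most one configuration for each $t$, and $t$ is at most the length of the initial strings. ■

### A.3. Proofs from Section 4.3

**Proof of Lemma 14** Let $(f,G)$ be the target. Let $G^*$ be the least solution, with SFST $T^*$ and a lexicon $f^*$.

Every rule of $G^*$ is used on some $f^*(x)$, since deleting an unused rule would give an earlier solution. Likewise, in a machine class every nonempty output is used, since otherwise it could be replaced by $\lambda$. In the third machine class this replacement may redirect the transition, which is harmless because the transition is unused.

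Let $T^*$ have $t$ states. In a machine class $t\le n$. In a rule class, the $k$ of $G^*$ is at most the $k$ of $G$, so $t\le 1+rk$, which is polynomial in the size of the target.

Each rule is one transition of $T^*$. Suppose a transition is used while reading the part $f^*(\rho)$ of $f^*(x\rho)$. Replace $x$ by a shortest word whose underlying form reaches the same state. This word has length less than $t$, so the transition is used on a word of length at most $t$. The same argument applies to final outputs.

Hence at most $t(|\Sigma|+1)$ words of length at most $t$ are needed besides $S_h$. Their images under $h=g\circ f$ have polynomial length. By Lemma 1, $H$ and $S_h$ have polynomial size too. ■

**Proof of Lemma 15** We have $|F|=O(N^2)$. A machine is specified by its transition graph and at most $n(|\Sigma|+1)$ outputs, which gives the bound for machine classes. If $D$ is sufficient, every nonempty output of the least solution is written on some input of $D$, and so lies in $F$.

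In a rule class, the first environment lies in $F$, so $k-1\le N$. Each new rule can then be chosen in at most $(1+rk)|F|^2|\Sigma|$ ways. For fixed $r$ this gives $N^{O(r)}$ candidates.

Now let $D$ be sufficient for the least solution $R$ and the lexicon $f$. Run $R$ on the underlying forms of the inputs of $D$, one after another, and order the rules by their first use. We show that they can be added in this order.

Let $(e,\tau,w)$ be first used at position $j$ of $f(x)$. Then $w$ is a factor of $h(x)$, so $w\in F$. In output mode $e$ is also a factor of $h(x)$, and we take $s=\lambda$ and $z=e$.

In input mode, $e$ occupies positions $j-k+1,\dots,j-1$ of $f(x)$. If no rule is used at these positions, they are copied, and again $e\in F$. Otherwise let $i$ be the last of them at which a rule $(e',\tau',w')$ is used. That rule comes strictly earlier in our order. The string $e'\tau'$ occupies positions $i-k+1,\dots,i$, and these include $j-k+1,\dots,i$. So the part $s$ of $e$ up to position $i$ is a suffix of $e'\tau'$. The remaining part $z$ is copied, so $z\in F$. Thus $e=sz$ has the required form. ■

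### A.4. Proof of Lemma 18

*Output mode.* The first symbol of a string is always copied, so $f(\rho')$ and $h(\rho')$ begin with the same symbol $\sigma$, if they are nonempty. The symbol of $h(\rho\rho')$ that follows the prefix $h(\rho)$ is then $R(\mathtt{suff}_{k-1}(h(\rho)),\sigma)$. Record a rule whenever this symbol differs from $\sigma$. Every recorded rule is in $R$, and edge-witnessing ensures that every rule of $R$ is recorded.

*Input mode.* Define the *row* of $a\in\Sigma$ by
$$\mathrm{row}_a(v,\sigma)=R(av,\sigma),\qquad v\in\Sigma^{k-2},\ \sigma\in\Sigma.$$
It suffices to find the row of each symbol. Edge-witnessing implies $|\Sigma|^{k-1}\le|P|$, so rows have polynomial size. We proceed in two steps.

First, for each $\rho$ with $h(\rho)\ne\lambda$, we find the row of the last symbol $a$ of $f(\rho)$, without yet knowing $a$. Let $q$ be the state reached on $f(\rho)$. For each $v\sigma\in\Sigma^{k-1}$, choose $\rho'$ such that $h(\rho')=v\sigma z$ for some $z$. By Lemma 6 and edge-witnessing, such a morpheme exists, and
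$$h(\rho\rho')=h(\rho)\,T_q(v\sigma)\,z.$$
The sample therefore gives $T_q(v\sigma)$, which equals $T_q(v)\,R(av,\sigma)$. If $k=2$, then $T_q(v)=\lambda$. If $k\ge3$, two symbols are unchanged after $av$, so $T_q(v)$ is the lcp over $\sigma$ of the strings $T_q(v\sigma)$. Cancelling $T_q(v)$ gives $\mathrm{row}_a$.

Second, we assign these rows to symbols. Every symbol ends some $f(\rho)$, so all the rows have been observed. The neutralization graph depends only on the target symbols and outputs that occur in the rows, so it is now known.

Let $O(b)$ be the set of rows observed for morphemes whose surface form ends in $b$. If $f(\rho)$ ends in $a$ and $h(\rho)$ ends in $b\ne a$, then the last symbol of $f(\rho)$ was rewritten to a string that is empty or ends in $b$. So $a\to b$ is an edge. Together with edge-witnessing, this gives
$$\mathrm{row}_b\in O(b)\subseteq\{\mathrm{row}_b\}\cup\{\mathrm{row}_a: a\to b\}.$$
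Process the symbols in topological order. If $O(b)$ has one element, that element is $\mathrm{row}_b$. Otherwise $b$ has a unique predecessor $a$, whose row is already known, and $\mathrm{row}_b$ is the other element of $O(b)$. ■

### A.5. Proof of Theorem 20

Let $\varphi$ be a CNF formula with nonempty clauses over variables $X_1,\dots,X_n$, where $n\ge1$. We construct an $h$ whose solutions among input-mode 2-grammars correspond bijectively to the satisfying assignments of $\varphi$.

**Symbols and rows.** For a literal $\ell$, let $s(\ell)\in\{+,-\}$ be its sign and $\bar\ell$ its negation. Let $\Sigma$ consist of the $2n$ literals and five symbols $b_+,b_-,c_+,c_-,\#$. For $k=2$, a row is a map $\Sigma\to\Sigma^*$. We define $2n+5=|\Sigma|$ distinct rows by listing the changes they make.

| Row | Changes |
|---|---|
| $I$ | none |
| $B_+$ | $\#\mapsto\#^2$ |
| $B_-$ | $\#\mapsto\#^3$ |
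| $C_s$, for $s\in\{+,-\}$ | $\bar\ell\mapsto\ell$ for every literal $\ell$ of sign $s$ |
| $A_i^0$, for $1\le i\le n$ | $\#\mapsto\#^{i+3}$ |
| $A_i^1$, for $1\le i\le n$ | $\#\mapsto\#^{i+3}$, $c_+\mapsto b_+$, $c_-\mapsto b_-$ |

**Morphemes.** Each morpheme is a pair of a nonempty string and a row. There are four types.

1. $(\#,I)$, and $(b_s,B_s)$ and $(c_s,C_s)$ for both signs $s$.
2. $(\ell\,b_+,B_+)$ for each literal $\ell$.
3. $(c_{s(\ell)}\ell,A_i^0)$ and $(c_{s(\ell)}\ell,A_i^1)$ for each $i$ and each literal $\ell$ of $X_i$.
4. $(\ell_1b_{s(\ell_2)}\ell_2b_{s(\ell_3)}\cdots\ell_t\,b_+,\ C_+)$ for each clause $\ell_1\vee\dots\vee\ell_t$.

The SFST for $h$ has the rows as its states, initial state $I$, and empty final outputs. In state $A$, the morpheme $(\sigma z,A')$ writes $A(\sigma)z$ and leads to $A'$. The construction takes polynomial time.

An input-mode 2-grammar and a lexicon $f$ have composition $h$ exactly when the following holds.

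> $(*)$ For every morpheme $\rho=(z,A)$, we have $g(f(\rho))=z$, and the last symbol of $f(\rho)$ has row $A$.

Sufficiency follows from Lemma 6. For necessity, note that $g(f(\rho))=h(\rho)=z$. Every symbol begins the surface form of some $\rho'$. So, as in Appendix A.4, the values $h(\rho\rho')$ determine the row of the last symbol of $f(\rho)$, and by construction they show it to be $A$.

For an assignment $\alpha$, define a grammar $R_\alpha$. The symbols $\#$, $b_s$ and $c_s$ get the rows $I$, $B_s$ and $C_s$. The true literal of $X_i$ gets $A_i^1$, and the false one gets $A_i^0$. Distinct assignments give distinct grammars.

**If $\alpha$ satisfies $\varphi$, then $R_\alpha$ is a solution.** For types 1 and 2, let the underlying form be the surface form. For type 3, use $c_{s(\ell)}$ followed by the literal of $X_i$ that has the required row. The row $C_{s(\ell)}$ sends both literals of $X_i$ to $\ell$, so $(*)$ holds.

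For type 4, choose a true literal $\ell_j$ and keep the surface form up to and including $\ell_j$. After that point, replace each $b_s$ by $c_s$, and each literal by the true literal of its variable. The part that was kept is copied. Each $c_s$ follows a true literal and surfaces as $b_s$. Each later literal follows the $c_s$ of the required sign and surfaces as the literal of the clause. The last symbol is $c_+$, so $(*)$ holds.

**Every solution is $R_\alpha$ for a satisfying $\alpha$.** By $(*)$, each of the $|\Sigma|$ listed rows is the row of some symbol. So the rows of the solution are exactly the listed ones, each used once. In particular, no symbol is ever deleted.

The morphemes of type 1 therefore have one-symbol underlying forms, equal to their surface forms. This fixes the rows of $\#$, $b_s$ and $c_s$. A morpheme of type 3 has an underlying form consisting of $c_{s(\ell)}$ and one symbol that $C_{s(\ell)}$ sends to $\ell$. That symbol is a literal of $X_i$. So the two literals of $X_i$ have the rows $A_i^0$ and $A_i^1$ in some order, and the solution is $R_\alpha$ for some $\alpha$.

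Consider the morpheme of a clause $\ell_1\vee\dots\vee\ell_t$. Its surface form contains no $\#$, and every output without $\#$ is a single symbol. Its underlying form thus has length $2t$, with some $b_s$ or $c_s$ in each even position. By $(*)$ it ends in $c_+$.

Let $2j$ be the first even position that holds some $c_s$. This symbol surfaces as $b_s$, so position $2j-1$ holds a true literal. That position is either the first or follows some $b_{s'}$, so the literal is copied and equals $\ell_j$. Hence $\alpha$ satisfies the clause.

This establishes the bijection, and with it NP-hardness.

**The promise.** The neutralization graph of $R_\alpha$ has exactly the edges $\bar\ell\to\ell$ and $c_s\to b_s$, so its in-degrees are at most one. The lexicon constructed above has polynomial size. In it, $g$ leaves unchanged the forms of types 1 and 2 and, for each literal $\ell$, one of the two forms of type 3. These forms are not opaque, and every symbol begins one of them and ends one of them. So the lexicon both surface-witnesses and edge-witnesses $R_\alpha$.

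If $\varphi$ has exactly one satisfying assignment, the promise therefore holds, and the assignment can be read from the solution. Valiant and Vazirani (1986) showed that NP = RP if a polynomial-time algorithm finds the satisfying assignment of every CNF formula that has exactly one. This proves the second statement. ■
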